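# Sharp sample-size thresholds for fitting simple models to randomly oriented high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response depends linearly on $d$ explanatory variables, of which only $p$ linear combinations are recorded. The explanatory variables have an arbitrary covariance matrix. They are generated from independent sources through an orthogonal matrix, which is drawn once from the uniform distribution. We determine how large the sample size $n$ must be before the data can be told apart from data for which the fitted linear model is correct. Suppose that the sources have bounded densities and bounded moments of an even order $K\ge12$, and that $p\le d^{1-10/K}$. Then the entire sample is close in total variation to a sample with Gaussian design if $n\ll d^2/p^2$. It is close to a sample with elliptical design, in which every submodel is exactly linear, if $n\ll d^2/p^{3/2}$. For symmetric sources, the latter range extends to $n\ll d^3/p^2$. For identically distributed sources and $p\ge2$, explicit tests show that each range is sharp when the relevant cumulant is nonzero. Within these ranges, any given statistical procedure behaves, for most orthogonal matrices, as it does in the correct model.

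## 1. Introduction

A regression on a few variables taken from a large non-Gaussian system is typically misspecified. Steinberger and Leeb (2019) showed that this costs little in prediction. For most orientations of the design, the best linear predictor based on $p$ out of $d$ variables nearly attains the Bayes risk if $p/\log d$ is small. Their result concerns the law of one observation. Tests, confidence sets and model selectors depend on the whole sample, and a small defect in each observation becomes visible once the sample is large enough. In this paper, we find the sample size at which this happens.

We compare the sample, in total variation, with samples from three models in which linear regression is correctly specified. In each case, we obtain an upper bound and, under a condition on the third or fourth cumulant of the sources, a test that matches it. Given enough moments, $p$ may be any power of $d$ below one. The ratio $p/n$ is unrestricted, and $n$ may be much larger than $d$.

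The study of typical projections goes back to Diaconis and Freedman (1984) and Hall and Li (1993). Conditional moments are treated by Leeb (2013) and Steinberger and Leeb (2018). Quantitative normal approximations are given by Eldan and Klartag (2008), Meckes (2012), Klartag and Sodin (2012) and Reeves (2017). These are results about a single observation, and for growing $p$ no bound of that kind can yield our thresholds; see Remark 3.4. The closest result about whole samples is that of Leeb and Steinberger (2019), who justify the $F$-test in the present model if $n^2/\log d\to0$. A related problem is the total variation approximation of the Gram matrix of the sources. For log-concave sources, Bubeck and Ganguly (2018) obtain a Gaussian approximation if $n^3\ll d$, up to logarithms. In most of our range, that matrix is singular.

Section 2 describes the model and summarizes the findings. Section 3 states the results, and Section 4 explains the proof and the origin of its tools. The tests are given in Section 5, consequences for inference and model selection in Section 6, and further remarks in Section 7. The proofs are in the Appendix.

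## 2. Overview

We use the model of Steinberger and Leeb (2019):

$$y=\vartheta+\theta'z+\epsilon,\qquad z=\mu+\Sigma^{1/2}R\tilde z,\qquad x=M'z. \tag{1}$$

Here $\Sigma$ is positive definite, $R$ belongs to the orthogonal group $\mathcal O_d$, and $M$ is a $d\times p$ matrix of rank $p<d$. The components of $\tilde z$, called the sources, are independent with mean zero and variance one. The error $\epsilon$ is centered, square integrable and independent of $z$. Write $\alpha+\beta'x$ for the best linear predictor of $y$, and set $\tau^2=\operatorname{Var}(\theta'z-\beta'x)$. Neither depends on $R$.

Let $\mathbb P_{n,R}$ be the law of $n$ independent copies of $(y,x)$, let $\nu_d$ be the uniform distribution on $\mathcal O_d$, and set

$$\mathbb P_n=\int\mathbb P_{n,R}\,d\nu_d(R).$$

Under $\mathbb P_n$, all observations share one matrix $R$. We compare $\mathbb P_n$ with the following three laws. Each describes $n$ independent observations with the same means and covariances as in (1).

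**Example 2.1** (Elliptical design). Replace $\tilde z$ by a vector of the same length with an independent, uniformly distributed direction. Call the resulting law $\mathbb P_n^S$. Under this law, the regression of $y$ on $x$, or on any linear function of $x$, is exactly linear; cf. Eaton (1986).

**Example 2.2** (Independent errors). Draw $x$ as in Example 2.1 and set $y=\alpha+\beta'x+\tau g+\epsilon$, with an independent standard normal $g$. Call this law $\mathbb P_n^L$. If $\epsilon$ is Gaussian, this is the classical normal linear model.

**Example 2.3** (Gaussian design). Replace $\tilde z$ by a standard Gaussian vector. Call this law $\mathbb P_n^G$.

The table gives the order of $n$ at which $\mathbb P_n$ separates from each law. It refers to identically distributed sources with third and fourth cumulants $\kappa_3$ and $\kappa_4\ne0$, under the conditions of Section 3.

| Reference law | $\kappa_3\neq0$ | Symmetric sources |
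|---|---|---|
| $\mathbb P_n^G$ | $d^2/p^2$ | $d^2/p^2$ |
| $\mathbb P_n^L$ | $d^2/p^{3/2}$ | $d^2/p$ (sharp if $\epsilon=0$ and $\tau>0$) |
| $\mathbb P_n^S$ | $d^2/p^{3/2}$ | $d^3/p^2$ |

For instance, let the sources be symmetric and $p\asymp d^{2/3}$. Non-normality becomes visible at $n\asymp d^{2/3}$, and dependence between errors and regressors at $n\asymp d^{4/3}$. No regression among the recorded variables can be shown to be nonlinear before $n\asymp d^{5/3}$.

## 3. Main results

Let $\mathcal F_{d,K}(D,E)$ be the class of laws of $\tilde z$ whose independent, standardized components have densities bounded by $D$ and absolute moments up to order $K$ bounded by $E$. We write $\mathrm{TV}$ for the total variation distance.

**Theorem 3.1.** *Fix an even integer $K\ge12$ and constants $D,E\ge1$. There is a constant $C=C(K,D,E)$ such that the following holds for all $n\ge1$, all $1\le p\le d^{1-10/K}$ with $p<d$, all source laws in $\mathcal F_{d,K}(D,E)$, and all $\vartheta,\theta,\mu,\Sigma,M$ and laws of $\epsilon$.*

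(i) *We have*

$$\mathrm{TV}(\mathbb P_n,\mathbb P_n^S)\le C\Big(\frac{np^{3/2}}{d^2}+\frac1d\Big).$$

(ii) *If every source is symmetric about zero, then*

$$\mathrm{TV}(\mathbb P_n,\mathbb P_n^S)\le C\Big(\frac{np^{2}}{d^3}+\frac1d\Big).$$

(iii) *We have*

$$\mathrm{TV}(\mathbb P_n,\mathbb P_n^G)\le C\frac{\sqrt n\,p}{d},\qquad \mathrm{TV}(\mathbb P_n,\mathbb P_n^L)\le C\Big(\frac{\sqrt{np}}{d}+\frac{np^{3/2}}{d^2}\Big).$$

*For symmetric sources, the term $np^{3/2}/d^2$ in the last bound can be omitted.*

The next result shows that these ranges of $n$ cannot be enlarged.

**Theorem 3.2.** *Let the sources be identically distributed, with a fixed law that has a finite eighth moment. Let $d\to\infty$ and $2\le p=o(d)$.*

(i) *Suppose that $\kappa_3\ne0$ and $np^{3/2}/d^2\to\infty$, or that $\kappa_3=0$, $\kappa_4\ne0$ and $np^2/d^3\to\infty$. Then there is a test, based on the regressors standardized by their true mean and covariance, whose power under $\mathbb P_n$ tends to one. Its size tends to zero uniformly over all spherically symmetric laws of $\tilde z$. In particular, $\mathrm{TV}(\mathbb P_n,\mathbb P_n^S)\to1$ and $\mathrm{TV}(\mathbb P_n,\mathbb P_n^L)\to1$.*

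(ii) *If $\kappa_4\ne0$ and $np^2/d^2\to\infty$, then $\mathrm{TV}(\mathbb P_n,\mathbb P_n^G)\to1$.*

(iii) *If $\kappa_4\ne0$, $\epsilon=0$, $\tau>0$ and $np/d^2\to\infty$, then $\mathrm{TV}(\mathbb P_n,\mathbb P_n^L)\to1$.*

Although $\mathbb P_n$ is an average over $R$, Theorem 3.1 also yields statements about individual designs.

**Corollary 3.3.** *Let $\mathbb Q_n$ be one of the three reference laws, and let $\varphi$ be a measurable function of the sample with values in $[0,1]$. For every $a>0$,*

$$\nu_d\Big\{R:\Big|\int\varphi\,d\mathbb P_{n,R}-\int\varphi\,d\mathbb Q_n\Big|>a\Big\}\le a^{-2}\,\mathrm{TV}(\mathbb P_{2n},\mathbb Q_{2n}).$$

**Remark 3.4** (Regarding a known orientation). Set $r=3$ or $r=4$ according to which cumulant condition of Theorem 3.2(i) holds. For most $R$, a test that knows $R$ separates $\mathbb P_{n,R}$ from $\mathbb P_n^S$ as soon as $n\gg d^{r-1}/p^r$; see the end of the Appendix. Our threshold $d^{r-1}/p^{r/2}$ is larger by the factor $p^{r/2}$. So it cannot be reached by approximating one observation for fixed $R$ and then taking products. For the same reason, the exceptional set in Corollary 3.3 must be allowed to depend on $\varphi$.

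## 4. Outline of proof

After standardization, the observations are $B'\tilde z_1,\dots,B'\tilde z_n$, where $B$ is a uniformly distributed matrix with orthonormal columns. Under $\mathbb P_n^S$, each observation has its own copy of $B$. We must therefore show that one common rotation acts like $n$ independent ones.

We first match moments to replace each source by a bounded variable plus Gaussian noise. This device comes from random matrix theory; see Erdős et al. (2010). We then make the first $k$ sources spherically symmetric, separately in each observation, and increase $k$ by one at a time. In the step from $k$ to $k+1$, the observations share only one hidden direction. This resembles the hidden-direction problem of Diakonikolas, Kane and Stewart (2017), but with a non-Gaussian background. For $k\ge p$, a step costs about $n(\sqrt p/d)^r$, where $r=4$ for symmetric sources and $r=3$ otherwise. Summing over $d$ steps gives the thresholds.

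The main difficulty is to get started. Because $B'B$ is the identity, each row of $B$ is determined up to sign by the others. For small $k$ the direction is therefore not hidden, and the first steps would cost about $n(p/d)^r$, which can be large. We treat the first $m\approx p$ sources together instead. This requires exponential moments of the inner product between a density and its rotation by a random element of $\mathcal O_m$. We show that the Hessian of the logarithm of this inner product is, up to sign, a covariance under a strongly log-concave law, and hence uniformly small. Second-order concentration, as in Adamczak and Wolff (2015) and Bobkov, Chistyakov and Götze (2017), then turns a variance bound into the required moments.

In both kinds of step, we expand a $\chi^2$-divergence according to the number of observations involved, as in Brennan et al. (2021). The term involving $q$ observations can absorb a factor $C^q$. This allows us to compute in Gaussian space, although the elliptical sample may be far from Gaussian.

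## 5. Explicit tests

Let $u_1,\dots,u_n\in\mathbb R^p$ be the standardized regressors. For $r\in\{3,4\}$, let $h(u)$ be the orthogonal projection of $u^{\otimes r}$ onto the traceless symmetric tensors, a space of dimension $N_r(p)$. With $\eta=np^{r/2}/d^{r-1}$, the test in Theorem 3.2(i) rejects if

$$\sum_{a\ne b}\langle h(u_a),h(u_b)\rangle>\Big(\frac{\eta}{N_r(p)}\Big)^{1/2}\sum_a|h(u_a)|^2. \tag{2}$$

This is a weighted version of the Sobolev tests of Giné (1975). Parts (ii) and (iii) use the statistics

$$\sum_a\big[(|u_a|^2-p)^2-2p\big]\qquad\text{and}\qquad\sum_a(e_a^2-1)(|u_a|^2-p), \tag{3}$$

where $e_a=(y_a-\alpha-\beta'x_a)/\tau$. The first is a variant of the kurtosis of Mardia (1970). The second checks whether the error variance depends on the length of the regressor vector.

## 6. Regarding inference and model selection

Suppose that $\epsilon$ is Gaussian, that $\tau^2+\operatorname{Var}(\epsilon)>0$, and that $p+1<n$. Under $\mathbb P_n^L$, the usual $t$- and $F$-tests for $\beta$ and the usual prediction intervals are exact. By Theorem 3.1(iii) and Corollary 3.3, they are asymptotically valid for most $R$ if $n=o(d^{4/5})$ and $K\ge50$. For symmetric sources, $n\le d^{1-10/K}$ suffices. Both statements allow $p$ to be proportional to $n$, the case for which Leeb and Steinberger (2019) require $n^2/\log d\to0$. Their result, however, also covers non-Gaussian $\epsilon$, and their exceptional set does not depend on $\theta$.

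Now regard $x$ as a pool of $p$ candidate regressors. The function $\varphi$ in Corollary 3.3 may describe a search over all $2^p$ submodels, followed by tuning, refitting and inference. It may also involve a future observation, if $n$ is replaced by $n+1$. No union bound over submodels is needed. Hence, under the assumptions of Theorem 3.1, probability statements about such a sample that hold for Gaussian designs carry over if $np^2\ll d^2$. Statements that need only the normal linear model, such as the coverage guarantee of Berk et al. (2013) with the full-model variance estimator, carry over in the range given for $\mathbb P_n^L$.

## 7. Additional remarks

**Remark 7.1.** Our bounds are uniform in $\theta$, but the exceptional set in Corollary 3.3 may depend on $\theta$. The exceptional set of Steinberger and Leeb (2019) does not, so their theorem is not a special case of ours.

**Remark 7.2.** Applied to $x$ alone, the results concern independent component analysis with more sources than sensors. They give the sample size needed to detect any directional structure when the mixing matrix is randomly oriented and the covariance is known. Anderson et al. (2014) construct particular hard instances of the estimation problem in a fixed observed dimension.

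**Remark 7.3.** We do not treat $p$ proportional to $d$. For asymmetric sources with $\kappa_3=0$, we obtain the bound in Theorem 3.1(i) but not that in part (ii), and we do not claim sharpness in that case.

## Appendix: Proofs of Section 3

Write $\mathcal V_{d,p}$ for the set of $d\times p$ matrices with orthonormal columns. Choose $B_0\in\mathcal V_{d,p+1}$ so that its first $p$ columns span the range of $\Sigma^{1/2}M$ and $\tau$ times its last column equals $\Sigma^{1/2}(\theta-M\beta)$. Set $u=B_0'R\tilde z$. Then $x$ is an invertible affine function of the first $p$ coordinates of $u$, and $y=\alpha+\beta'x+\tau u_{p+1}+\epsilon$. It therefore suffices to prove Theorem 3.1 for $u$. Until the end of that proof, we write $p$ for $p+1$, so that $2\le p\le2d^{1-10/K}$.

Let $B$ be uniform on $\mathcal V_{d,p}$, with rows $b_i'$. Let $P_n$ be the law of $(B'\tilde z_1,\dots,B'\tilde z_n)$ for independent copies of $\tilde z$, and set $Q=P_1$. Let $Q^\circ$ be obtained from $Q$ by replacing the last coordinate by an independent standard normal variable. In any dimension, $\gamma$ denotes the standard Gaussian law and $g$ an independent vector with that law. Set $r=4$ for symmetric sources and $r=3$ otherwise, and put

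$$\eta=\frac{np^{r/2}}{d^{r-1}},\qquad m=2p+\lceil d^{1/10}\rceil,\qquad\delta=\frac md\le Cd^{-10/K}.$$

By the triangle inequality, Theorem 3.1 follows from

$$\mathrm{TV}(P_n,Q^n)\le C\eta+C/d, \tag{4}$$

$$\mathrm{TV}(Q^n,\gamma^n)\le C\sqrt n\,p/d,\qquad\mathrm{TV}(Q^n,(Q^\circ)^n)\le C\sqrt{np}/d. \tag{5}$$

The constants $C,c>0$ depend only on $K,D,E$. A quantity is *negligible* if it is $O(d^{-a})$ for every $a$. We may assume that $d$ is large, that $n\le d^3$ and, for (4), that $\eta\le c$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. A star marks an independent copy.

We use three standard facts about a uniform $U\in\mathcal V_{N,p}$, where $m\le N\le d$. Let $U_I$ consist of $k$ given rows, and set $A=U_I'U_I$.

- **(U1)** Except with negligible probability, $A\preceq C(k+m)N^{-1}I$, and $A\succeq ckN^{-1}I$ if $k\ge m$. This follows from the singular value bounds for Gaussian matrices in Davidson and Szarek (2001).
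- **(U2)** If $k\ge p$, then, given the other rows, $U_I$ is distributed as $VA^{1/2}$ with $V$ uniform on $\mathcal V_{k,p}$.
- **(U3)** If $b'$ is a row of $U$, then $b'b^*$ is distributed as $|b|\zeta$, where $\zeta$ is a coordinate of an independent uniform unit vector in $\mathbb R^N$. Moreover, $\||b|\|_q\le C_q\sqrt{p/N}$, $\|\zeta\|_q\le\sqrt{q/N}$ and $\mathbb Ee^{N\zeta^2/4}\le2$.

### A.1. Simplifying the sources

The first lemma uses the energy method for projections, which goes back to Kaufman (1968).

**Lemma A.1.** *Let $\xi\in\mathbb R^N$ satisfy $\mathbb E\xi\xi'=I$ and have a density bounded by $D^N$. Let $U$ be uniform on $\mathcal V_{N,p}$, where $2\le p\le N/20$, and let $f_U$ be the density of $U'\xi$ given $U$. Then $\mathbb E\|\partial_vf_U\|_{L^1}\le C(D)|v|$ for every $v\in\mathbb R^p$.*

*Proof.* By invariance, take $v$ to be the first basis vector. Condition on the matrix $V$ of the last $p-1$ columns of $U$ and on $X=V'\xi$, and let $f$ be the density of $X$ given $V$. The component $\xi^\perp$ of $\xi$ orthogonal to $V$ lies in a space of dimension $N_1=N-p+1$. Its conditional density is bounded by $H=D^N/f(X)$.

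Write the first column of $U$ as $a/|a|$, where $a\sim N(0,I/N_1)$ in that space. Let $\chi$ be the conditional density of $a'\xi^\perp$ given $V,X,a$. By scaling, and because $\mathbb E|a|^{-1}\ge1$, it suffices to bound $\mathbb E\|\chi'\|_{L^1}$.

On a unit interval $I$, we have $\|\chi'\|_{L^1(I)}\le C(s\|\chi\|_{L^1(I)}+s^{-1}\|\chi''\|_{L^2(I)})$ for all $s\ge1$. Take $I=[j,j+1]$ and $s=1+|j|$, and sum over $j$ to get

$$\|\chi'\|_{L^1}\le C\Big(1+\int|s|\chi(s)\,ds+\|\chi''\|_{L^2}\Big).$$

The integral has expectation at most one. Plancherel's identity gives

$$\mathbb E\big[\|\chi''\|_{L^2}^2\mid V,X\big]=C\,\mathbb E\big[(|\xi^\perp-\xi^{\perp*}|/\sqrt{N_1})^{-5}\mid V,X\big]\le CH^{5/N_1},$$

where the copy is conditionally independent. The last step holds because a ball of radius $s\sqrt{N_1}$ has conditional probability at most $H(Cs)^{N_1}$.

Finally, let $f_0$ be the density proportional to $(1+|X|^2/p)^{-p}$ on $\mathbb R^{p-1}$. Its normalizing integral is at most $C^p$. Hence $\mathbb Ef_0(X)^{-10/N_1}\le C$, as $10p\le N_1$. Also, $\mathbb E(f_0/f)(X)^{10/N_1}\le1$ by Jensen's inequality. Cauchy–Schwarz now gives $\mathbb EH^{5/N_1}\le C$. □

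**Lemma A.2.** *There are a constant $t\in(0,1)$ and independent standardized variables $w_i$ with $|w_i|\le C$, symmetric if the sources are, such that*

$$\mathbb E\,\mathrm{TV}\big(\mathcal L(B'\tilde z\mid B),\ \mathcal L(\sqrt{1-t}\,B'w+\sqrt t\,g\mid B)\big)\le Cd^{-4}.$$

*Proof.* Consider a polynomial of degree at most $K/2$ with a unit coefficient vector. For small $c$, its modulus is below $c$ on a subset of $[-2,2]$ of length at most $1/(4D)$. Since $\mathbb P(|\tilde z_i|\le2)\ge3/4$, the Hankel matrices of the moments of the $\tilde z_i$ up to order $K$ are uniformly positive definite. For a small constant $t$, the same is true of the sequences $\mathbb E(\tilde z_i+\sqrt{-t}\,g)^j$. Gauss quadrature with $K/2$ nodes gives a law with these moments up to order $K-1$. Its nodes are bounded, being the zeros of a monic polynomial with bounded coefficients. Take it as the law of $\sqrt{1-t}\,w_i$. Then $\sqrt{1-t}\,w_i+\sqrt t\,g_i$ has a bounded density and the same first $K-1$ moments as $\tilde z_i$.

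Replace the sources one at a time. By Taylor's formula, replacing source $i$ costs at most $C\|\partial_{b_i}^Kf\|_{L^1}$, where $f$ is the density of the contribution of the other sources. Choose $K$ disjoint groups of $\lfloor(d-1)/K\rfloor$ other sources, with contributions of density $f_1,\dots,f_K$. Then

$$\|\partial_{b_i}^Kf\|_{L^1}\le\prod_l\|\partial_{b_i}f_l\|_{L^1}.$$

Given $b_i$ and the Gram matrices $A_l$ of the corresponding blocks of $B$, these blocks are $U_lA_l^{1/2}$ with independent uniform $U_l$. Outside the negligible event in (U1), Lemma A.1 bounds the conditional expectation of the product by $\prod_lC|A_l^{-1/2}b_i|\le C\delta^{K/2}\le Cd^{-5}$. On that event, the cost is at most one. Now sum over $i$. □

Since $n\le d^3$, this replacement changes the distances in (4) and (5) by at most $C/d$. From now on, an observation is $\sqrt{1-t}\,B'w+\sqrt t\,g$.

**Lemma A.3.** *Let $n\le cd$. Multiplying every $w_i$ in every observation by an independent random sign leaves $Q$ unchanged, and changes $P_n$ by at most $Cnp^{3/2}/d^2$ in total variation.*

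*Proof.* The law $Q$ depends on $w$ only through $|w|$. For $P_n$, change one source $i$ at a time, and let $\xi\in\mathbb R^n$ collect its values. Condition on the values of the other sources. They form $n$ vectors, which lie in an $n$-dimensional subspace orthogonal to the $i$th basis vector. Condition also on the projection of the columns of $B$ onto this subspace. By (U2), $b_i=A^{1/2}b$, where $A\preceq I$ is fixed and $b$ is as in (U3) with $N=d-n$. The data can then be simulated from $\sqrt{(1-t)/t}\,\xi b'+G$, where $G$ is a standard Gaussian $n\times p$ matrix.

Set $S=(1-t)b'b^*/t$, $a_0=\mathbb E[\cosh(Sw_iw_i^*)\mid S]$ and $a_1=\mathbb E[\sinh(Sw_iw_i^*)\mid S]$. The densities of this matrix before and after the change, relative to the law of $G$, have squared $L^2$-distance $\mathbb E[(a_0+a_1)^n-a_0^n]$. We have $a_0\le1+CS^2$ and $|a_1|\le C|S|^3$. The term linear in $a_1$ vanishes because $S$ is symmetric. By (U3), the squared distance is at most

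$$Cn^2\,\mathbb E[S^6e^{CnS^2}]\le Cn^2p^3/d^6.$$

Take square roots and sum over $i$. □

If $r=3$ and $p>d^{2/3}$, then $n\le\eta d$, and Lemma A.3 reduces (4) to the symmetric case. In proving (4), we therefore assume that

$$r=4,\qquad\text{or}\qquad r=3\ \text{ and }\ p\le d^{2/3}. \tag{6}$$

### A.2. Auxiliary results

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Let $L_\rho[\xi]$ be the density of $\sqrt\rho\,\xi+\sqrt{1-\rho}\,g$ with respect to $\gamma$. We identify the Hermite polynomial with multi-index $a$ with the monomial $\lambda^a$, so that $\|\lambda^a\|^2=a!$. Then $L_\rho[\xi]$ becomes the power series $\Phi_\xi(\sqrt\rho\,\lambda)$, where

$$\Phi_\xi(\lambda)=\mathbb E\exp(\lambda'\xi-\lambda'\lambda/2).$$

We use the following classical facts in $k\ge2$ variables.

- **(F1)** Multiplication by $\lambda'\lambda$ is adjoint to the Laplacian $\triangle$, and $\|(\lambda'\lambda)F\|^2\ge2k\|F\|^2$. Also, $\|(\lambda'\lambda)^l\|^2=2^ll!\,k(k+2)\cdots(k+2l-2)$.
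- **(F2)** For homogeneous $F$ and $G$, we have $\|FG\|^2\le2^{\deg F+\deg G}\|F\|^2\|G\|^2$. Composing a power series with a linear contraction does not increase its norm.
- **(F3)** The space $\mathcal H_j$ of homogeneous harmonic polynomials of degree $j$ has dimension $N_j(k)$, which is of order $k^j$ for fixed $j$. For $F,G\in(\lambda'\lambda)^s\mathcal H_j$ and $O$ uniform on $\mathcal O_k$, we have $\mathbb E\langle F,G\circ O\rangle^2=\|F\|^2\|G\|^2/N_j(k)$. The function $O\mapsto\langle F,G\circ O\rangle$ is an eigenfunction of the Laplacian on $\mathcal O_k$, with the Frobenius metric, with eigenvalue $-j(j+k-2)/2$.

Let $w_{[k]}=(w_1,\dots,w_k)'$, and let $\bar w_k$ be this vector after an independent uniform rotation.

**Lemma A.4.** *Let $k\ge m$. There is a constant $\rho_0>0$ such that $\|L_{\rho_0}[\bar w_k]\|^2\le Ck$. The event*

$$\big||\bar w_k|^2-k\big|\le\sqrt k\log d \tag{7}$$

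*fails with negligible probability. After conditioning on it, the same bound holds, and also $\|L_{1-t/2}[\bar w_k]\|^2\le Cke^{\log^2d}$.*

*Proof.* By Mehler's formula,

$$\|L_\rho[\xi]\|^2=(1-\rho^2)^{-k/2}\,\mathbb E\exp\frac{2\rho\,\xi'\xi^*-\rho^2(|\xi|^2+|\xi^*|^2)}{2(1-\rho^2)}.$$

Let $-1\le a\le C$, $\rho\le1-t/2$ and $\rho|a|\le1/2$. Compare $\xi=\sqrt{k(1+a)}\,g/|g|$ with $\sqrt{1+a}\,g$. The event $||g|^2-k|\le1$ is independent of $\xi$ and has probability at least $c/\sqrt k$. If it occurs for both copies, the two exponents differ by at most $C$. Hence

$$\|L_\rho[\xi]\|^2\le Ck\,\|L_\rho[\sqrt{1+a}\,g]\|^2=Ck(1-\rho^2a^2)^{-k/2}\le Cke^{k\rho^2a^2}.$$

Now average over $a=|w_{[k]}|^2/k-1$, using convexity of the squared norm and Hoeffding's inequality. □

Let $\Phi_\ell$ be the homogeneous part of degree $\ell$ of $\Phi_{w_{[k]}}$. It vanishes for $1\le\ell<r$. Decompose it orthogonally as $\sum_s\Phi_{\ell,s}$, with $\Phi_{\ell,s}\in(\lambda'\lambda)^s\mathcal H_{\ell-2s}$.

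**Lemma A.5.** *Set $j=\ell-2s$. Then $\|\Phi_{\ell,s}\|^2\le C_\ell$ if $j=0$, and $\|\Phi_{\ell,s}\|^2\le C_\ell\,k^{(j+2-r)/2}$ if $j\ge1$.*

*Proof.* Write $\Phi_{\ell,s}=(\lambda'\lambda)^sH$. Then $\|\Phi_{\ell,s}\|^2=\langle\triangle^s\Phi_\ell,H\rangle$, so that $\|\Phi_{\ell,s}\|^2\le k^{-s}\|\triangle^s\Phi_\ell\|^2$ by (F1).

Call $\sum_ia_i\lambda_i^j$, with bounded $a_i$, a power sum. By the cumulant expansion, $\Phi_\ell$ is a sum of boundedly many products of power sums of degree at least $r$. Applied to such a product, the Laplacian either acts on one factor or merges two factors into one power sum. In both cases it lowers the degree by two. Thus $\triangle^s\Phi_\ell$ is a sum of boundedly many products in which factor $l$ has degree $j_l$ and has absorbed $s_l$ Laplacians, with

$$\sum j_l=j,\qquad\sum s_l=s,\qquad j_l+2s_l\ge r.$$

A factor has squared norm $O(k)$ if $j_l\ge1$. It has squared norm $O(k^2)$ if $j_l=0$, and in that case $s_l\ge2$. By (F2), $k^{-s}$ times the squared norm of the product is at most

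$$C_\ell\prod_{j_l\ge1}k^{1-s_l}\le C_\ell\prod_{j_l\ge1}k^{(j_l+2-r)/2}.$$

Both claims follow. □

Call a density *flat* if it equals $1+F+Z$, where $F$ is a polynomial of degree at most $C$ with $\|F\|\le d^{-c}$, and $\|Z\|\le Cd^{-10}$. All moments of a Gaussian polynomial of bounded degree are equivalent. So a flat density $L$ satisfies $\gamma(L<1/2)\le Cd^{-20}$.

**Lemma A.6.** *Let $L$ be a random density with bounded $\|L\|$, such that $\bar L=\mathbb EL$ is flat. Set $H=\langle L-\bar L,L^*-\bar L\rangle$. Then*

$$\mathrm{TV}(\mathbb EL^{\otimes n},\bar L^{\otimes n})\le\Big[\sum_{q=2}^n\Big(\frac{Cn\|H\|_q}{q}\Big)^q\Big]^{1/2}+Cd^{-10}.$$

*Proof.* Let $G=\{\bar L\ge1/2\}$. Replace each observation outside $G$ by a fresh draw from $\gamma(\cdot\mid G)$. Under both laws, each observation has marginal density $\bar L$, so this changes each law by at most $n\gamma(G^c)$. The replacement acts on densities as a linear operator $T$ of norm at most 2 on $L^2(\gamma)$, and $T\bar L\ge1/2$ on $G$.

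Set $X=T(L-\bar L)/\sqrt{T\bar L}$ on $G$. Since $\mathbb EX=0$, the $\chi^2$-divergence between the modified laws is

$$\mathbb E(1+\langle X,X^*\rangle)^n-1=\sum_{q\ge2}\binom nq\|\mathbb EX^{\otimes q}\|^2.$$

The map $L-\bar L\mapsto X$ is linear with squared norm at most 8. Hence $\|\mathbb EX^{\otimes q}\|^2\le8^q\|\mathbb E(L-\bar L)^{\otimes q}\|^2=8^q\,\mathbb EH^q$. Finally, use $\binom nq\le(en/q)^q$. □

### A.3. The two comparison steps

In the next two lemmas, $C_1\ge1$ is any fixed constant, and $\eta\le c$.

**Lemma A.7.** *Assume (6). Let $\rho=C_1\delta$, let $O$ be uniform on $\mathcal O_m$, and let $L_O=L_\rho[O'w_{[m]}]$, computed given $O$. Then*

$$\mathrm{TV}\big(\mathbb EL_O^{\otimes n},(\mathbb EL_O)^{\otimes n}\big)\le C\eta+Cd^{-10}.$$

*Proof.* Set $\sigma=\rho^4/m$ if $r=4$, and $\sigma=\rho^3$ if $r=3$. By (6), we have $n\sigma\le C\eta$, and $m\rho^2\le C$ if $r=3$. Write $L=L_\rho[w_{[m]}]$, $J(O)=\langle L,L\circ O\rangle$ and $F=\log J$. The variable $H$ in Lemma A.6 is distributed as $J-\mathbb EJ$. So it suffices to show that $\mathbb EL_O$ is flat and that

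$$\|J-\mathbb EJ\|_q\le Cq\sigma,\qquad2\le q\le c/\sigma. \tag{8}$$

Each of the two components of $\mathcal O_m$ satisfies a logarithmic Sobolev inequality with constant $C/m$; see Meckes (2019), Chapter 5. By Aida and Stroock (1994), every Lipschitz function $G$ on a component therefore satisfies

$$\|G-\mathbb EG\|_q\le C\sqrt{q/m}\,\big\||\nabla G|\big\|_q,\qquad q\ge2. \tag{9}$$

The same then holds with a median in place of the mean.

*Step 1: the Hessian of $F$ has operator norm at most $Cm\sigma$.* Write $L=e^\Psi$, where $\Psi(v)=\sum_i\psi_i(v_i)$. Let $\mathbb E_s$ and $\operatorname{Var}_s$ refer to the law of $w_i$ tilted by $\exp\{(\sqrt\rho\,sw_i-\rho w_i^2/2)/(1-\rho)\}$. Then

$$\psi_i'(s)=\frac{\sqrt\rho\,\mathbb E_sw_i-\rho s}{1-\rho},\qquad\psi_i''(s)=\frac{\rho(\operatorname{Var}_sw_i-1+\rho)}{(1-\rho)^2}.$$

Since $w_i$ is bounded, its tilted mean and variance have bounded first and second derivatives in the two tilting parameters. If $r=4$, the variance is even in $s$. Hence

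$$|\psi_i''|\le C\rho,\qquad|\psi_i''(s)|\le C\rho^{r/2}(1+s^2),\qquad|\psi_i'(0)|\le C\rho^{3/2}. \tag{10}$$

Fix $O$, set $\Psi_O=\Psi\circ O$, and let $\pi$ be the law proportional to $e^{\Psi+\Psi_O}d\gamma$. By (10), its negative log-density has Hessian at least $I/2$. So $\operatorname{Var}_\pi G\le2\,\mathbb E_\pi|\nabla G|^2$ for smooth $G$, by Brascamp and Lieb (1976). In particular, centered linear forms with unit coefficient vectors have bounded moments of every fixed order.

If $r=4$, then $\mathbb E_\pi v=0$ and $\mathbb E_\pi\nabla\Psi=0$ by symmetry. If $r=3$, use the identity $\mathbb E_\pi v=\mathbb E_\pi(\nabla\Psi+\nabla\Psi_O)$ and the bound $|\nabla\Psi(v)|\le C\rho(\sqrt m+|v|)$. They give $|\mathbb E_\pi v|\le C\rho\sqrt m\le C$. Then $|\mathbb E_\pi\nabla\Psi|^2\le Cm\rho^3$ by (10).

For an antisymmetric matrix $A$, the operator $\mathcal D=(Av)'\nabla$ is antisymmetric in $L^2(\gamma)$. Along the geodesic $Oe^{sA}$, at $s=0$, we thus have

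$$J'/J=\mathbb E_\pi\mathcal D\Psi_O=-\mathbb E_\pi\mathcal D\Psi,\qquad J''/J=-\mathbb E_\pi[\mathcal D\Psi\,\mathcal D\Psi_O].$$

Consequently,

$$F''=-\operatorname{Cov}_\pi(\mathcal D\Psi,\mathcal D\Psi_O).$$

The gradient of $\mathcal D\Psi$ is $(\psi_i''(v_i)(Av)_i)_i+A'\nabla\Psi$. By (10) and Cauchy–Schwarz, the first term has mean square at most $C\rho^r|A|^2$. Applying the variance bound to each coordinate of the second term gives

$$\mathbb E_\pi|A'\nabla\Psi|^2\le|A|^2\big(|\mathbb E_\pi\nabla\Psi|^2+C\rho^r\big).$$

So $\operatorname{Var}_\pi(\mathcal D\Psi)\le Cm\sigma|A|^2$. The same bound holds for $\Psi_O$, by the substitution $v\mapsto Ov$. This proves the claim. For $r=4$, the argument is valid for every $\rho$ below a small constant.

*Step 2: bounds in $L^2$.* Write $J=\sum_\ell\rho^\ell J_\ell$, where $J_\ell(O)=\langle\Phi_\ell,\Phi_\ell\circ O\rangle$. By Lemma A.5 and (F3),

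$$0\le\mathbb EJ_\ell\le C_\ell,\qquad\|J_\ell-\mathbb EJ_\ell\|_2\le C_\ell\,m^{1-r/2},\qquad\big\||\nabla J_\ell|\big\|_2\le\sqrt{\ell(\ell+m)}\,\|J_\ell-\mathbb EJ_\ell\|_2.$$

To handle large $\ell$, we find a value $\rho_1$ with $\rho/\rho_1\le d^{-c}$ at which $\mathbb EJ^2\le Cm^2$.

If $r=3$, take $\rho_1=m^{-1/3}$. At this value, $J\le\|L\|^2\le(1+C\rho_1^3)^m\le C$.

If $r=4$, take a small constant $\rho_1\le\rho_0$. Step 1 then bounds the Hessian of $F$ by $C$. Each component of $\mathcal O_m$ contains a critical point of $F$ and has diameter $O(\sqrt m)$, so $|\nabla F|\le C\sqrt m$. By (9), Jensen's inequality and Lemma A.4, we get $\mathbb EJ^2\le C(\mathbb EJ)^2\le Cm^2$.

Each $\mathbb EJ_\ell J_{\ell'}$ is nonnegative, being the squared norm of the rotation average of $\Phi_\ell\otimes\Phi_{\ell'}$. Hence $\|J_\ell\|_2\le Cm\rho_1^{-\ell}$. Return to the original $\rho$. Use this bound beyond a large constant degree, and the preceding display up to that degree. It follows that $\mathbb EL_O$ is flat, and that

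$$1\le\mathbb EJ\le2,\qquad\|J-\mathbb EJ\|_2\le C\sigma,\qquad\big\||\nabla J|\big\|_2\le C\sqrt m\,\sigma.$$

*Step 3: higher moments.* By Step 2 and Chebyshev's inequality, on each component the median of $F$ is within $C\sigma$ of $\log\mathbb EJ$, and the median of $|\nabla F|$ is at most $C\sqrt m\,\sigma$. By Step 1, $|\nabla F|$ is Lipschitz with constant $Cm\sigma$. Apply (9) first to $|\nabla F|$ and then to $F$:

$$\big\||\nabla F|\big\|_q\le C\sqrt{qm}\,\sigma,\qquad\|F-\log\mathbb EJ\|_q\le Cq\sigma\qquad(q\ge2).$$

In particular, $\mathbb E\exp(c|F-\log\mathbb EJ|/\sigma)\le2$. Now (8) follows from $|e^s-1|\le|s|e^{|s|}$ and Cauchy–Schwarz. □

**Lemma A.8.** *Let $m\le k<d$ and $\rho=\min(1-t,C_1k/d)$. Set $\xi=(\bar w_k',w_{k+1})'$, let $U$ be uniform on $\mathcal V_{k+1,p}$, and let $L_U=L_\rho[U'\xi]$, computed given $U$. Then*

$$\mathrm{TV}\big(\mathbb EL_U^{\otimes n},(\mathbb EL_U)^{\otimes n}\big)\le C\eta/d+Cd^{-10}.$$

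*Proof.* Let $b'$ be the last row of $U$. Write $\Phi_{\bar w_k}(\lambda)=\sum_lc_l(\lambda'\lambda)^l$ and $\Phi_{w_{k+1}}(s)=\sum_ih_is^i$. Then $c_0=h_0=1$, $c_1=0$, and $h_i=0$ for $1\le i<r$. By Lemma A.5 and (F1), $|c_l|\le C_lk^{-l/2}$. As a power series,

$$L_U=\sum_{l,i}c_lh_i\,\rho^{l+i/2}\big(\lambda'\lambda-(b'\lambda)^2\big)^l(b'\lambda)^i. \tag{11}$$

*Step 1: truncation.* At negligible cost, condition $\bar w_k$ on (7) and $U$ on $|b|^2\le Cm/k$. For fixed $l$, this changes $c_l$ negligibly, because $c_l$ is the mean of a bounded polynomial in $|\bar w_k|^2/k$.

Lemma A.4 gives $c_l^2\le kC^{l+1}/(l!\,k^l)$ for all $l$. The bound $\|L_{1/2}[w_{k+1}]\|\le C$ gives $h_i^2\le C2^i/i!$. By (F1) and (F2), a term of (11) of degree $1\le\ell=2l+i\le m$ therefore has squared norm at most

$$k\,C^\ell\rho^\ell(m/k)^{l+i}\le k(C\delta)^{\ell/2}.$$

By (F2), the terms of degree above $m$ have total squared norm at most

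$$\Big(\frac{1-t}{1-t/2}\Big)^m\|L_{1-t/2}[\xi]\|^2,$$

which is negligible by Lemma A.4. So, up to a remainder of norm at most $d^{-10}$, the conditioned density equals the sum of the terms of (11) up to a constant degree, with the original $c_l$. The nonconstant terms among these have squared norm $O(\delta)$. In particular, $\mathbb EL_U$ is flat.

*Step 2: the kernel.* For a random element $X$ of $L^2(\gamma)$ and even $q$, set

$$[X]_q=\|\mathbb EX^{\otimes q}\|^{1/q}=\|\langle X,X^*\rangle\|_q^{1/2}.$$

Since $\mathbb E\langle X,Y^*\rangle^q=\langle\mathbb EX^{\otimes q},\mathbb EY^{\otimes q}\rangle$, we have $\|\langle X,Y^*\rangle\|_q\le[X]_q[Y]_q$. Hence $[\cdot]_q$ satisfies the triangle inequality. Also, $[X-\mathbb EX]_q\le2[X]_q$, and a linear map increases $[X]_q$ at most by a factor equal to its norm.

Expand the retained terms of (11) in the polynomials $X_{s,j}=\rho^{s+j/2}(\lambda'\lambda)^s(b'\lambda)^j$. With $S=\rho\,b'b^*$, facts (F1) and (F2) give

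$$[X_{s,j}]_q^2\le C\rho^{2s}p^s\|S^j\|_q.$$

The coefficient of $X_{s,j}$ is $O(k^{-s/2})$. Terms with $j=0$ do not depend on $U$ and vanish on centering. The only terms with $1\le j<r$ have $j=2$ and $s\ge1$, and their coefficient is $O(k^{-(s+1)/2})$. Because $|S|\le1$ and $\rho/k\le C/d$, the variable $H$ of Lemma A.6 satisfies

$$\|H\|_q\le C\|S^r\|_q+Cpd^{-2}\|S^2\|_q+Cd^{-20}.$$

*Step 3: summation.* For bounded $q$, fact (U3) now gives $\|H\|_q\le C_q\,p^{r/2}/d^r$, that is, $n\|H\|_q\le C_q\,\eta/d$. For all $q$, we have $|S|\le Cm/d$ and $\|S^2\|_q\le Cqm/d^2$. Hence

$$\frac{n\|H\|_q}{q}\le\frac{Cnm^{r-1}}{d^r}\le\frac{C(p+d^{3/10})}{d}\le d^{-c}.$$

Odd $q$ are covered by $\|H\|_q\le\|H\|_{q+1}$. In Lemma A.6, use the first bound up to a large constant value of $q$ and the second bound beyond it. □

### A.4. Proofs of the main results

*Proof of Theorem 3.1.* Let $P^{(k)}$ be the law of the sample when $w_{[k]}$ is replaced by $\bar w_k$, with an independent rotation for each observation. Then $P^{(d)}=Q^n$.

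To compare $P^{(k)}$ with $P^{(k+1)}$ for $m\le k<d$, condition on the last $d-k-1$ rows of $B$. By (U1) and (U2), the top block is $UA^{1/2}$, where $A\preceq\min(1,Ck/d)I$ except with negligible probability. Under $P^{(k)}$, an observation is

$$\sqrt{1-t}\,A^{1/2}U'\xi+\sqrt t\,g$$

plus an independent contribution from the remaining sources, with $\xi$ as in Lemma A.8. Under $P^{(k+1)}$, the same holds with an independent $U$ for each observation. The displayed vector can be simulated from $\sqrt\rho\,U'\xi+\sqrt{1-\rho}\,g$. To do so, multiply by $((1-t)A/\rho)^{1/2}$ and add Gaussian noise with covariance $tI-(1-t)(1-\rho)A/\rho$. This matrix is positive semidefinite if $C_1$ is large enough. Lemma A.8 therefore gives

$$\mathrm{TV}(P^{(k)},P^{(k+1)})\le C\eta/d+Cd^{-10}.$$

The same simulation applies to the first $m$ rows of $B$, on writing $U=OV$ for a fixed $V\in\mathcal V_{m,p}$. Lemma A.7 thus gives $\mathrm{TV}(P_n,P^{(m)})\le C\eta+Cd^{-10}$. Summing proves (4).

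For (5), use Step 1 in the proof of Lemma A.8 with $k=d$, $\rho=1-t$ and $b=0$. It shows that $Q$ is within negligible distance of a flat density

$$L=1+\sum_{2\le l\le C}c_l\rho^l(\lambda'\lambda)^l+Z,\qquad|c_l|\le Cd^{-l/2},\quad\|Z\|\le d^{-10}.$$

By (F1), $\|L-1\|\le Cp/d$. The density $L^\circ$ corresponding to $Q^\circ$ is obtained by setting $\lambda_p=0$. So $\|L-L^\circ\|\le C\sqrt p/d$ by (F1) and (F2). It follows that $\|\sqrt L-1\|^2\le Cp^2/d^2$, and that

$$\|\sqrt L-\sqrt{L^\circ}\|^2\le2\|L-L^\circ\|^2+\gamma(L<1/2)^{1/2}\|L-L^\circ\|\le Cp/d^2.$$

The squared Hellinger distance is subadditive over products, which proves (5). □

*Proof of Corollary 3.3.* Set $\psi=\varphi-\int\varphi\,d\mathbb Q_n$. Split a sample of size $2n$ into halves, and let $\psi\otimes\psi$ be the product of the values of $\psi$ on them. Its mean is zero under $\mathbb Q_{2n}$ and equals $\int(\int\psi\,d\mathbb P_{n,R})^2d\nu_d(R)$ under $\mathbb P_{2n}$. Its range lies in an interval of length one. The last integral is therefore at most $\mathrm{TV}(\mathbb P_{2n},\mathbb Q_{2n})$, and Markov's inequality gives the claim. □

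*Proof of Theorem 3.2.* We return to the original sources and the original meaning of $p$. Constants may now depend on the source law. The standardized regressor is $u=B'\tilde z$, with $B$ uniform on $\mathcal V_{d,p}$.

(i) Let $r=3$ in the first case and $r=4$ in the second. Write $W$ for the left-hand side of (2). Under a spherical law, condition on the lengths $|u_a|$. The terms for different unordered pairs are then centered and uncorrelated. By (F3), the variance of $W$ is at most $2(\sum_a|h(u_a)|^2)^2/N_r(p)$. So the test has size at most $2/\eta$.

Under the alternative, condition on $B$. Let $\Pi$ be the projection onto traceless symmetric tensors, and let $T$ be the traceless part of the diagonal tensor of order $r$ on $\mathbb R^d$ with unit entries. The removed part has bounded norm, as in Lemma A.5, so $|T|^2=d-O(1)$. We have

$$\Theta_B:=\mathbb E[h(u)\mid B]=\kappa_r\,\Pi(B')^{\otimes r}T.$$

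We claim that $\operatorname{Cov}(h(u)\mid B)\preceq CI$. A linear form in $h(u)$ with unit norm is a homogeneous harmonic polynomial of degree $r$ in $\tilde z$, whose coefficient vector has bounded length. Expand it in products of the Appell polynomials of the source law. Because it is harmonic, and the cumulants of orders strictly between 2 and $r$ vanish, this changes only its constant coefficient. Appell polynomials of positive degree are centered. So products involving different sets of sources are orthogonal, and each set carries boundedly many products. This proves the claim. It follows that

$$\mathbb E[W\mid B]=n(n-1)|\Theta_B|^2,\qquad\operatorname{Var}(W\mid B)\le C(n^3|\Theta_B|^2+n^2p^r). \tag{12}$$

Set $\omega=p^r/d^{r-1}$. Fact (F3), applied in dimension $d$, gives

$$\mathbb E|\Theta_B|^2=\kappa_r^2|T|^2\frac{N_r(p)}{N_r(d)}\asymp\omega,\qquad\mathbb E|(B')^{\otimes r}T|^2\le C\omega.$$

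Write a matrix with independent $N(0,1/d)$ entries as $\Gamma=BA^{1/2}$, with $A$ independent of $B$. Since $p=o(d)$, the operator norm of $A^{1/2}-I$ tends to zero in every $L^q$. Hence $\Theta_B-\kappa_r\Pi(\Gamma')^{\otimes r}T$ has mean square $o(\omega)$. By Carbery and Wright (2001), a nonzero, nonnegative Gaussian polynomial $F$ of degree $2r$ satisfies $\mathbb P(F\le a\,\mathbb EF)\le Ca^{1/(2r)}$. Applying this to $|\Pi(\Gamma')^{\otimes r}T|^2$ shows that $|\Theta_B|^2/\omega$ is bounded away from zero in probability.

Now $n^2\omega=\eta np^{r/2}$ and $\eta\to\infty$. By (12), $W/(\eta np^{r/2})$ is bounded away from zero in probability. The right-hand side of (2) is $O_P(\sqrt\eta\,np^{r/2})$, because $\mathbb E|u|^{2r}\le Cp^r$. So the power tends to one.

(ii) For every $B$, we have $\mathbb E[(|u|^2-p)^4\mid B]\le Cp^2$; see Lemma 2.7 of Bai and Silverstein (1998). The first statistic in (3) thus has variance $O(np^2)$, both given $B$ and under $\mathbb P_n^G$. Under $\mathbb P_n^G$, its mean is zero. Given $B$, its mean is $n\kappa_4\sum_i|b_i|^4$, and $\sum_i|b_i|^4\ge p^2/d$. The claim follows from Chebyshev's inequality.

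(iii) Here $e=v'\tilde z$, where $(B,v)$ is uniform on $\mathcal V_{d,p+1}$. The second statistic in (3) has variance $O(np)$, both given $(B,v)$ and under $\mathbb P_n^L$. Under $\mathbb P_n^L$, its mean is zero. Given $(B,v)$, its mean is $n\kappa_4\sum_iv_i^2|b_i|^2$. Each of $dv_i^2$ and $d|b_i|^2/p$ is bounded away from zero in probability. By Markov's inequality, with probability as close to one as desired, both exceed a small constant for at least half of the indices. The mean is then at least of order $np/d$ in modulus, and Chebyshev's inequality applies. □

To verify Remark 3.4, consider $\sum_a\langle\Theta_B,h(u_a)\rangle$. Its mean is $n|\Theta_B|^2$ under $\mathbb P_{n,R}$ and zero under $\mathbb P_n^S$. Its variance is $O(n|\Theta_B|^2)$ under both laws. It therefore separates them, for most $R$, if $n\omega\to\infty$.
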